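# Computing the Minimal Generalized Subsequence Learners of a Regular Language

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized subsequence consists of contiguous parts separated by arbitrary gaps, and its shape lists the lengths of the parts. This paper gives an algorithm which takes a regular language and lists all minimal inventories of shapes with which a Boolean string extension learner identifies it. Word boundaries are visible, and inventories are closed under shortening and dropping parts. The main step shows that membership, separation and covering of regular languages are decidable for the class defined by every such inventory, finite or infinite. The Locally Testable, Piecewise Testable and dot-depth one languages are known cases. The new cases include the Boolean combinations of Locally Testable and Piecewise Testable languages. No complexity bound is obtained.

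## 1 Introduction

A string extension learner (Heinz, 2010) maps each observed string to a finite set of features and accumulates the results. Once the features are chosen, learning is straightforward. What remains is to determine which features a given language requires. This paper settles that question for regular languages and for the generalized subsequences introduced in §5.6 of Heinz's paper.

Two conventions are adopted. Word boundaries are visible, as they are for the Locally Testable languages. Shapes come in *inventories*, which are closed under shortening and dropping parts, just as Heinz's function $SP_k$ returns all subsequences up to length $k$. A finite inventory gives a learner for the Boolean combinations of conditions "the word contains $p$", where $p$ has a shape in the inventory. There are two main results.

1. For every inventory, it is decidable whether some finite part of it suffices to learn a given regular language, or to separate given regular languages (Theorem 2).
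2. The minimal inventories which suffice are finitely many, and they can all be computed (Theorem 3).

Three instances of the first result are well known. Membership is decidable for the Locally Testable (LT) languages (Brzozowski and Simon, 1973; McNaughton, 1974), the Piecewise Testable (PT) languages (Simon, 1975) and the dot-depth one languages (Knast, 1983). So is separation (Almeida and Zeitoun, 1997; Steinberg, 2001; Czerwiński et al., 2013; Place et al., 2013, 2014). A recent preprint (arXiv:2612.46894) gives membership algorithms for all dot-depth levels. The classes studied here lie inside level one, and an algorithm for a class does not decide its subclasses.

The simplest new instance is the class LT ∨ PT of Boolean combinations of LT and PT languages. It is a natural one for phonology. Heinz proposed running a local learner and a piecewise learner together, and Rogers and Lambert (2019) analyze stress with forbidden factors, required factors and forbidden subsequences. To my knowledge, no algorithm for LT ∨ PT was known. Joins of decidable classes can be undecidable (Albert et al., 1992). The join theorems of Almeida et al. (2005) and Costa and Nogueira (2012) assume identities which fail for LT and PT, respectively. The method of Zetzsche (2018) combines subsequences with factors of a fixed length.

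The difficulty is that the usual methods for the two classes conflict. For factors, one pumps strings at locally recognizable positions (Straubing, 1985; Steinberg, 2001; Place and Zeitoun, 2015), but pumping creates new subsequences. For subsequences, one uses a well-quasi-order, which the factor order is not. The proof below isolates finitely many contexts in which pumping must be suppressed, and shows that this is enough even when one feature mixes long parts with arbitrarily many short ones.

Notation is fixed in §2, and inventories are defined in §3. §4 proves that the failure of an inventory always has a finite witness. §5 derives the algorithms, §6 gives examples, and §7 lists open questions.

## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and $\Delta=\Sigma\cup\{\rhd,\lhd\}$. For $w\in\Sigma^*$, let $\tilde w$ be the two-way infinite string $\cdots\rhd\rhd\, w\lhd\lhd\cdots$.

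A *string extension function* $f$ maps each string to a finite set. A finite grammar $G$ generates $\{w:f(w)\subseteq G\}$, and $\mathcal L_f$ is the class of these languages. The learner for $f$ conjectures the union of $f(w)$ over the observed strings $w$. If $f$ has finite range, then on a text for any language $L$ the learner converges to the least member of $\mathcal L_f$ containing $L$. Following Heinz, write $f^\diamond(w)=\{f(w)\}$. For $f$ of finite range, $\mathcal L_{f^\diamond}$ consists of the unions of classes of the equivalence $f(u)=f(v)$. I call the learner for $f^\diamond$ the *Boolean learner*.

Three standard facts are used.

**Higman's lemma** (Higman, 1952). A quasi-order is a *well-quasi-order* if every infinite sequence has terms $x_i\le x_j$ with $i<j$. The finite sequences over a well-quasi-order are well-quasi-ordered by embedding, that is, by deleting and lowering terms.

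**A consequence of Ramsey's theorem.** Let $h$ be a morphism from $\Delta^*$ to a finite monoid, and let $b\ge1$. There is an $N$ such that every string of length $N$ has a factor $xx'$ with $|x|,|x'|\ge b$ and $h(x)=h(x')$ idempotent.

**Łoś's theorem.** A first-order sentence holds in an ultraproduct iff the set of factors in which it holds belongs to the ultrafilter.

## 3 Patterns and Inventories

**Definition 1** A *pattern* is a string $p=u_1\#\cdots u_n\#$ with $n\ge0$ and each $u_i\in\Delta^+$. The $u_i$ are its *parts*, and $(|u_1|,\dots,|u_n|)$ is its *shape*. It *occurs* in a string if its parts appear there as factors, in order and without overlap.

Shapes are ordered by embedding.

**Definition 2** An *inventory* is a downward closed set $V$ of shapes. The set of patterns with shape in $V$ is $P_V$. For a finite inventory $F$, let
$$f_F(w)=\{p\in P_F: p\text{ occurs in }\tilde w\}.$$
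The class $\mathcal B(V)$ is the union of $\mathcal L_{f_F^\diamond}$ over the finite inventories $F\subseteq V$.

**Definition 3** A set $P$ of patterns is *adequate* for languages $L_1,\dots,L_r$ if it has a finite subset $Q$ with the following property: there are no $w_1\in L_1,\dots,w_r\in L_r$ such that the same members of $Q$ occur in every $\tilde w_i$. An inventory $V$ is adequate if $P_V$ is.

Thus $V$ is adequate for $L$ and its complement iff $L\in\mathcal B(V)$. This is *membership*. It is adequate for $L_1,L_2$ iff the Boolean learner for some finite $F\subseteq V$, trained on $L_1$, never accepts a string of $L_2$. This is *separation*. The case of general $r$ is the *covering*, or *pointlike*, problem.

The proofs need only the following properties of $P_V$.

**Definition 4** Let $b\ge1$. A part is *long* if its length is at least $b$, and *short* otherwise. A set of patterns is *$b$-open* if it is regular and is closed under

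1. deleting a part, and
2. replacing a long part by any string in $\Delta^+$.

**Lemma 1** *Every inventory $V$ consists of the shapes which lie above no member of some finite list. If $b\ge1$ bounds the coordinates in this list, then $P_V$ is $b$-open.*

**Proof:** By Higman's lemma, the complement of $V$ has finitely many minimal elements. The patterns whose shape lies above a given shape form a regular set, so $P_V$ is regular. Closure under deletion is immediate. Suppose a listed shape embeds in the shape obtained by changing a coordinate of size at least $b$. The same embedding then works for the original shape. This gives closure under replacement. □

Inventories are given to algorithms by such lists of *excluded shapes*.

Adequacy is witnessed by a finite set $Q$. The next definition supplies witnesses for inadequacy. They are iterated-power expressions of the kind used in the theory of tameness (Almeida and Steinberg, 2000).

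**Definition 5** A *tile* is a triple $g=(x,y,z)$ of strings in $\Delta^+$. Let $g[k]=x^kyz^k$, and let $\mathrm{Pat}(g)$ be the set of patterns occurring in some $g[k]$. A sequence of tiles is *linked* if the last component of each tile is the first component of the next.

A *scheme* is an expression
$$\sigma=\alpha_0\beta_1^*\alpha_1\cdots\beta_m^*\alpha_m,$$
where the $\alpha_i$ and $\beta_i$ are finite sequences of tiles. The sequence $\alpha_0\beta_1^2\alpha_1\cdots\beta_m^2\alpha_m$ must be linked, its very first component must be in $\rhd^+$, and its very last in $\lhd^+$.

The string $\sigma[k]$ is obtained by replacing each star by the exponent $k$ and each tile $g$ by $g[k]$. The set $\mathrm{Pat}(\sigma)$ is obtained by reading $\sigma$ as a regular expression, with $\mathrm{Pat}(g)$ in place of $g$. The scheme *fits* $L$ if $\sigma[k!]\in\rhd^*L\lhd^*$ for all large $k$.

Each $\mathrm{Pat}(g)$ contains the empty pattern. It is the image of $x^*yz^*$ under a finite transducer, so $\mathrm{Pat}(\sigma)$ is effectively regular. Whether $\sigma$ fits a regular language $L$ is decidable: evaluate $\sigma$ in a finite monoid recognizing $\rhd^*L\lhd^*$, reading every power as the idempotent power.

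**Lemma 2** *If $\sigma_i$ fits $L_i$ for each $i$, and the sets $\mathrm{Pat}(\sigma_i)\cap P$ are all equal, then $P$ is not adequate for $L_1,\dots,L_r$.*

**Proof:** Fix a scheme $\sigma$ and a pattern $p$. If $p\in\mathrm{Pat}(\sigma)$, then $p$ occurs in $\sigma[k]$ for all large $k$.

Conversely, suppose $p$ occurs in $\sigma[k]$ with $k\ge|p|$. The middle components of successive tiles are separated by a power $z^{2k}$, so each part meets at most one middle component. Assign the part to that tile. Assign a part which meets none to the nearest middle component on its left, or to the first tile if there is none. The parts assigned to a tile $g$ occur in order in $g[2k]$. Hence $p\in\mathrm{Pat}(\sigma)$.

Also, $\sigma[k]$ has at least $k$ boundary symbols at each end, so further padding creates no patterns of length at most $k$. Given a finite $Q\subseteq P$, the strings $\sigma_i[k!]$ for large $k$ therefore supply words $w_i\in L_i$ which agree on $Q$. □

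## 4 Finite Witnesses

This section proves the converse of Lemma 2.

**Theorem 1** *Let $P$ be $b$-open and let $L_1,\dots,L_r$ be regular. If $P$ is not adequate for them, then there are schemes $\sigma_i$ fitting $L_i$ such that the sets $\mathrm{Pat}(\sigma_i)\cap P$ are all equal.*

The proof passes to infinite strings which agree on all of $P$ and cuts them into finitely many homogeneous pieces. It then replaces each piece by a loop.

### 4.1 Limit strings

For each $n$, choose $w_{i,n}\in L_i$ such that $\tilde w_{1,n},\dots,\tilde w_{r,n}$ agree on the members of $P$ of length at most $n$. Regard these strings as labelled linear orders. Let $W_i$ be the ultraproduct of the $\tilde w_{i,n}$ over a fixed nonprincipal ultrafilter. (For this way of viewing limits of words, see van Gool and Steinberg, 2019.) By Łoś's theorem:

- the same members of $P$ occur in all the $W_i$;
- every position has a successor and a predecessor;
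- every nonempty definable set of positions which is bounded above has a last element.

A *galaxy* is a maximal set of positions at finite distance from each other. Its order type is $\mathbb Z$. The *context* of a position is the labelling of its galaxy, regarded as an element of $\Delta^{\mathbb Z}$ with that position at $0$. A galaxy or context is *periodic* if this whole labelling is invariant under a nonzero shift.

A *span* is a finite nonempty interval $[s,t)$, with *ends* $s$ and $t$. It *meets* a set $C$ of contexts if one of its positions has its context in $C$. Otherwise it *avoids* $C$.

Let $\mathcal A_i$ be the minimal deterministic automaton of $\rhd^*L_i\lhd^*$. Choose a morphism $h:\Delta^*\to M$, with $M$ finite, such that $h(x)$ determines

- the action of $x$ on each $\mathcal A_i$, and
- the factors, prefixes and suffixes of $x$ of length at most $b$.

Take $N$ from Ramsey's theorem. A position $s$ is *marked* if there are a factor ending just before $s$ and a factor starting at $s$, both with lengths between $b$ and $N$, whose images are the same idempotent. Let $\mu(s)$ be the first such idempotent in a fixed ordering of $M$. Put $\mu(s)=\bot$ if $s$ is unmarked. Any $N$ consecutive positions include a marked one.

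For each idempotent value $e$ of $\mu$, fix a string $x_e$ with $h(x_e)=e$. The choice of $h$ gives:

(∗) If $\mu(s)=e$, then $x_e$ ends with the $b$ letters before $s$ and begins with the $b$ letters starting at $s$.

The *type* of a span $[s,t)$ with label $y$ is $(\mu(s),h(y),\mu(t))$. There are finitely many types.

### 4.2 Cells

A *request* is a type or a context. Given a finite set $C$ of contexts, a *$C$-answer* to a type is a span of that type which avoids $C$. A $C$-answer to a context is a single position with that context.

**Definition 6** A *cell* is a nonempty convex set $X$ of positions, together with a set $G_X$ of types and a finite set $E_X$ of contexts, such that:

- **(C1)** Every span in $X$ has its type in $G_X$ or meets $E_X$.
- **(C2)** For every finite $C$, every finite sequence of requests from $G_X\cup E_X$ has $C$-answers in $X$ which are disjoint and in order.

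By (C1) there is at least one request, so by (C2) cells are infinite. By inserting extra requests and discarding their answers, the answers in (C2) can be kept any prescribed finite distance from each other and from the complement of $X$.

The next lemma is modelled on the topological form of Higman's lemma (Goubault-Larrecq, 2013). It is proved directly because spans can overlap.

**Lemma 3** *Each $W_i$ has a partition into finitely many convex pieces, each a cell or a single position, which divides no periodic galaxy.*

**Proof:** For a convex set $X$, let $G_X$ consist of the types $\tau$ such that no finite set of contexts is met by all spans of type $\tau$ in $X$. Let $E_X$ be a smallest set of contexts which is met by every span in $X$ whose type is outside $G_X$. It is finite because there are finitely many types, and (C1) holds.

The statement is proved for every nonempty convex $X$ which divides no periodic galaxy. The induction is on $(|G_X|,|E_X|)$, ordered lexicographically. If (C2) holds, $X$ is a cell. Otherwise fix $C$ and requests $\iota_1,\dots,\iota_n$ for which it fails.

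First, $X$ splits into finitely many single positions and convex sets, where each of these sets lacks a $C$-answer to some $\iota_j$. To see this, let $Y$ consist of the $s\in X$ such that no $C$-answer to $\iota_1$ in $X$ has its last position at or before $s$. This initial segment contains no answer to $\iota_1$. If $n=1$, then $Y=X$. Otherwise remove $Y$, and also remove the first remaining position if there is one. Every position now left is strictly preceded by an answer to $\iota_1$. So the remainder cannot answer $\iota_2,\dots,\iota_n$, and the argument repeats.

This partition divides finitely many periodic galaxies. Remove each of them from the pieces it meets, and make it a piece of its own. It is a cell, with no types and with its finitely many contexts.

Let $Y$ be what remains of one of the convex sets. Clearly $G_Y\subseteq G_X$. If $Y$ lacks a $C$-answer to a type $\tau\in G_X$, then all its spans of type $\tau$ meet $C$, so $G_Y\ne G_X$. If $Y$ lacks a context $c\in E_X$ and $G_Y=G_X$, then $E_X\setminus\{c\}$ is a candidate for $E_Y$, so $|E_Y|<|E_X|$. In either case the induction hypothesis applies to $Y$, unless $Y$ is empty. □

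Fix such partitions of $W_1,\dots,W_r$.

### 4.3 Anchors and outlines

Let $D$ be the set of contexts of the first positions of pieces, over all the $W_i$. Some pieces have no first position and contribute nothing. The set $D$ is finite, and by Lemma 3 none of its members is periodic. Put
$$\Lambda=(|D|+1)N.$$
Let $\mathcal T$ be the finite set of tiles $(x_e,y,x_{e'})$ with $1\le|y|\le\Lambda$. The *type* of such a tile is $(e,h(y),e')$. Answers in a cell are *well spaced* if they are more than $2(\Lambda+N)$ positions from each other and from the complement of the cell.

Some answers must be set aside now for use in §4.5. Let $K$ be $|M|$ times the largest number of states of any $\mathcal A_i$. In each cell $X$, use (C2) to reserve $K$ successive *rounds* of well spaced answers. Each round has

- one position for each context in $E_X$, and
- for each $g\in\mathcal T$ whose type is in $G_X$, one span of that type, with neither end having its context in $D$.

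The condition on the ends only requires the span to avoid a finite set of contexts.

Now choose $R\ge N$ so large that

1. no member of $D$, restricted to $[-R,R]$, has a period between $1$ and $\Lambda$; and
2. the contexts of the ends of the spans reserved for tiles differ on $[-R,R]$ from every member of $D$.

An *anchor* is a marked position whose context differs on $[-R,R]$ from every member of $D$. Anchors are the places where pumping will be allowed.

**Lemma 4** *Any $\Lambda$ consecutive positions include an anchor.*

**Proof:** They include $|D|+1$ marked positions. If none is an anchor, two of them agree on $[-R,R]$ with the same $c\in D$. Their distance is then a period of $c$ on $[-R,R]$, contrary to the choice of $R$. □

A *link* is a span $[s,t)$ between consecutive anchors. If its label is $y$, its *tile* is $(x_{\mu(s)},y,x_{\mu(t)})\in\mathcal T$. Whether a span is a link, and which tile it has, depend only on a bounded neighbourhood. In particular, the context of a position determines the tile of the link containing it.

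A link which is not contained in a cell is a *border link*. No anchor is the first position of a piece. So each border link contains the first position of some piece strictly after its own first position, and there are finitely many border links.

No two border links are adjacent. If they were, the piece containing their common anchor would be finite. It would then be a single position, and the anchor would be the first position of a piece.

Thus $W_i$ is divided into finitely many convex *stages*. A stage is either a border link or the union of all links contained in one cell. The first and last stages come from cells, as do both neighbours of a border link. For a cell $X$, put
$$A_X=\{\text{tiles of links contained in }X\}\ \cup\ \{g\in\mathcal T:\text{the type of }g\text{ is in }G_X\}.$$
By (C1):

(∗∗) If $g\in A_X$ and the type of $g$ is not in $G_X$, then there is a $c\in E_X$ such that every position with context $c$ lies in a link with tile $g$.

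**Definition 7** The *outline* $O_i$ is the concatenation, over the stages of $W_i$ in order, of the following sets of patterns:

- $\mathrm{Pat}(g)$ for a border link with tile $g$;
- $\big(\bigcup_{g\in A_X}\mathrm{Pat}(g)\big)^*$ for a cell $X$.

### 4.4 The outlines agree on $P$

**Lemma 5** *$O_i\cap P\subseteq O_j$ for all $i$ and $j$.*

**Proof:** Let $p\in O_i\cap P$. Cut $p$ into consecutive nonempty *groups* of parts, according to the definition of $O_i$. Each group is assigned to a stage and to a tile $g$ of that stage, and belongs to $\mathrm{Pat}(g)$. A border link receives at most one group.

The groups assigned to cells may be taken to have one part each. For a border link with tile $(x,y,z)$, fix an occurrence of its group in $x^kyz^k$. Parts lying inside $x^k$ can be reassigned to the preceding stage, whose last link has a tile ending in $x$. Parts inside $z^k$ can likewise be reassigned to the following stage. So assume that every part of the group meets $y$.

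Let $C$ contain every $E_X$ and the contexts of all positions in border links, over all of $W_1,\dots,W_r$. It is finite.

*Step 1: represent $p$ by spans of $W_i$.* Some of these spans are called *cores*. Each core stands for a group with a long part. Every other span is an actual occurrence of one short part.

Consider the group of a border link. If it has a long part, its core is the link. Otherwise each part is short and meets $y$. By (∗), these parts occur in $W_i$ at the same offsets from the link, and we take those occurrences.

Next consider the groups of a cell $X$. Use (C2) to choose well spaced $C$-answers, in order, one for each group. For a group with tile $g$, this gives a span $I$ of the same type as $g$:

- If the type of $g$ is in $G_X$, let $I$ be a span of that type which avoids $C$. Call $I$ *free*.
- Otherwise request the context given by (∗∗), and let $I$ be the link containing the answer. Its tile is $g$.

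If the group's part is long, $I$ is its core. Suppose it is short, and let $g=(x_e,y,x_{e'})$. Extend $I$ on the left by a factor of image $e$ and on the right by a factor of image $e'$, each of length at most $N$. The result has image $e\,h(y)\,e'=h(g[k])$ for every $k\ge1$. So it has the same short factors as $g[k]$, and we take an occurrence of the part there.

By the spacing, all the spans taken are disjoint and follow the order of $p$.

*Step 2: copy the spans to $W_j$.* Choose $\rho>R$ so large that the context of each position in a free core differs on $[-\rho,\rho]$ from every member of $C$. Extend each core by $\rho$ positions on both sides, and merge overlapping spans into maximal clusters. The labels of the clusters form a pattern $p'$ which occurs in $W_i$.

A cluster without a core is a single short part of $p$. A cluster with a core stands for a consecutive run of parts of $p$, at least one of them long. Replace that part by the label of the cluster and delete the rest of the run. These operations turn $p$ into $p'$, so $p'\in P$ by Definition 4.

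Hence $p'$ occurs in $W_j$. This gives copies of all the spans from Step 1, disjoint and in order. Each core is copied together with $\rho$ letters on either side.

*Step 3: read $p$ from the outline of $W_j$.* Assign each copy to the stage containing its first position. This respects their order.

The copy of a free core with tile $g$ has the type of $g$ and avoids $C$. It is therefore disjoint from all border links, lies in a cell $X'$, and avoids $E_{X'}$. By (C1) its type is in $G_{X'}$. Thus $g\in A_{X'}$.

Any other core is a link, and its copy is a link with the same tile $g$. Either that copy is a border link, in which case nothing else is assigned to it, or it lies in a cell $X'$ and $g\in A_{X'}$.

Finally, by (∗), the short parts which start in a link with tile $(x,y,z)$ occur in order in $yz$.

So the parts assigned to each stage of $W_j$ form a member of the corresponding factor of $O_j$. Hence $p\in O_j$. □

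### 4.5 The outlines come from schemes

**Lemma 6** *For each $i$ there is a scheme $\sigma_i$ which fits $L_i$ and satisfies $\mathrm{Pat}(\sigma_i)=O_i$.*

**Proof:** In each reserved round of a cell $X$, every $g\in A_X$ has a *representative*, which is a span of the type of $g$ whose ends are anchors. If the type of $g$ is in $G_X$, take the span reserved for $g$. Otherwise take the link containing the reserved position supplied by (∗∗). By the spacing, the representatives are disjoint and lie in the stage of $X$.

Let $W_i$ have $m$ stages. We choose anchors $a_0<\dots<a_m$ to delimit them. Take $a_0$ before all representatives, with only $\rhd$ to its left. Take $a_m$ after all representatives, with only $\lhd$ from there on. For a border link, use its two ends.

It remains to treat consecutive stages which come from cells $X$ and $X'$. The later stage has no first position, since that position would be an anchor beginning a piece. So the earlier stage has no last position. Fix an anchor in the later stage, and consider the links before it whose tiles are outside $A_{X'}$. Their first positions form a definable set, so there is a last such link if there is any. It precedes $X'$. Choose as delimiter an anchor of $X$ which follows this link and all the representatives in $X$.

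The following now hold in $W_i$.

- Only $\rhd$ appears before $a_0$, and only $\lhd$ from $a_m$ on.
- If stage $l$ is a border link, then $[a_{l-1},a_l)$ is a link with its tile.
- If stage $l$ comes from a cell $X$, then all links in $[a_{l-1},a_l)$ have tiles in $A_X$. This interval also contains $K$ successive rounds of disjoint representatives for $A_X$.

Anchors and tiles are determined by bounded neighbourhoods, and the finitely many representatives have fixed finite lengths. So the existence of such $a_0,\dots,a_m$ is a first-order sentence. By Łoś's theorem it holds in $\tilde w$ for some $w\in L_i$.

List the tiles of the links of $\tilde w$ from $a_0$ to $a_m$. Replace the run of links making up each representative by the single tile it represents. The result is a finite linked sequence $\gamma_1\cdots\gamma_m$. For a border link, $\gamma_l$ is its tile. For a cell $X$, $\gamma_l$ is a concatenation of $K$ sequences over $A_X$, each containing every tile of $A_X$.

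The initial state of $\mathcal A_i$ loops on $\rhd$, so the state $q_s$ just before each position $s$ of $\tilde w$ is well defined. If $\mu(s)=e$, then $q_s$ has just been reached by a factor with idempotent image $e$. Thus $x_e$ loops at $q_s$. It follows that, if a tile $g$ has the type of the span $[s,t)$, then $g[k]$ leads from $q_s$ to $q_t$ for every $k\ge1$.

For a cell $X$, consider the $K+1$ endpoints of the $K$ sequences making up $\gamma_l$. Two of them have the same pair $(q_s,\mu(s))$. So $\gamma_l=\alpha\beta\alpha'$, where $\beta$ contains every tile of $A_X$, the sequence $\beta\beta$ is linked, and $\beta$ is a loop of $\mathcal A_i$ for every $k$. Replace $\gamma_l$ by $\alpha\beta^*\alpha'$. Since each $\mathrm{Pat}(g)$ contains the empty pattern, this expression contributes exactly $\big(\bigcup_{g\in A_X}\mathrm{Pat}(g)\big)^*$.

Doing this for every cell gives a scheme $\sigma_i$ with $\mathrm{Pat}(\sigma_i)=O_i$. Its outermost components are in $\rhd^+$ and $\lhd^+$, because $h$ records which letters occur. The automaton $\mathcal A_i$ accepts $\sigma_i[k]$ for every $k\ge1$. □

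Lemmas 5 and 6 prove Theorem 1.

## 5 Choosing a Learner

**Theorem 2** *There is an algorithm which takes automata for regular languages $L_1,\dots,L_r$ and for a $b$-open set $P$, and decides whether $P$ is adequate for them. If it is, the algorithm returns a finite adequate subset. In particular, membership, separation and covering of regular languages are decidable for $\mathcal B(V)$, for every inventory $V$, uniformly in its list of excluded shapes.*

**Proof:** Run two searches in parallel. The first enumerates the finite sets $Q\subseteq P$ and tests each for adequacy. This is effective, because agreement on $Q$ has finitely many classes, each effectively regular.

The second enumerates tuples of schemes. It tests whether each $\sigma_i$ fits $L_i$ and whether the regular sets $\mathrm{Pat}(\sigma_i)\cap P$ coincide. By Lemma 2 and Theorem 1, exactly one search succeeds. The last statement follows from Lemma 1. □

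Enumerating finite inventories would eventually produce every minimal adequate one, but it would give no signal that the list is complete. Theorem 2 supplies that signal, by the method of Valk and Jantzen (1985). Here it matters that the theorem covers all inventories.

**Theorem 3** *Given regular languages $L_1,\dots,L_r$, one can compute the list of all inventories which are adequate for them and minimal under inclusion. The list is finite, possibly empty, and its members are finite. An inventory is adequate iff it contains a member of the list.*

**Proof:** Maintain a list $F_1,\dots,F_n$ of finite adequate inventories, initially empty. For each choice of shapes $v_1\in F_1,\dots,v_n\in F_n$, apply Theorem 2 to the inventory $V$ whose excluded shapes are $v_1,\dots,v_n$.

If some such $V$ is adequate, take a finite adequate subset of $P_V$ and let $F_{n+1}\subseteq V$ be the downward closure of its shapes. This inventory contains none of $F_1,\dots,F_n$. Add it to the list and repeat.

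If no such $V$ is adequate, stop. An inventory which contains none of the $F_i$ lies inside one of the tested inventories, so it is inadequate.

The procedure terminates. Otherwise, write each $F_n$ as a finite sequence of shapes. By Higman's lemma, applied twice, some $F_i$ embeds in a later $F_j$. Since $F_j$ is downward closed, this gives $F_i\subseteq F_j$, a contradiction.

Finally, test the finitely many subinventories of the $F_i$ and keep the minimal adequate ones. □

Applied to $L$ and its complement, Theorem 3 describes exactly which of the Boolean learners identify $L$ in the limit.

**Remark 1** The corresponding list for the learners of $f_F$, without $\diamond$, needs only known tools. Let $B$ be the regular set of patterns in $P_V$ which occur in no $\tilde w$ with $w\in L$. Some finite $F\subseteq V$ has $L\in\mathcal L_{f_F}$ iff every word outside $L$ contains a member of $B$, of length bounded independently of the word. One boundary symbol on each side suffices. An automaton can guess that member and pay one unit per letter. Boundedness of the least cost is decidable (Hashiguchi, 1982), and the proof of Theorem 3 then applies unchanged.

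## 6 Subregular examples

The shapes with at most one coordinate give LT. The shapes whose coordinates are all $1$ give PT. The inventory of all shapes gives dot-depth one. The union of the first two inventories has excluded shapes $(2,1)$ and $(1,2)$, and yields the following.

**Corollary 1** *It is decidable whether a regular language is a Boolean combination of LT and PT languages, and whether two regular languages are separated by such a combination.*

In algebraic terms, the pseudovariety join $\mathbf{LSl}\vee\mathbf J$ is decidable. Theorem 2 also allows restrictions on the letters in short parts. For instance, factors of all lengths, together with subsequences consisting only of sibilants, form a $2$-open set.

The next examples show what the list in Theorem 3 can look like. Write ${\downarrow}S$ for the downward closure of $S$.

**Example 1** The language $a^*b^*$ over $\{a,b\}$ is defined by forbidding $ba$, either as a factor or as a subsequence. An inventory containing neither $(2)$ nor $(1,1)$ cannot distinguish $ab$ from $ba$. So there are two minimal inventories, ${\downarrow}\{(2)\}$ and ${\downarrow}\{(1,1)\}$.

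**Example 2** Over $\{a,b,c\}$, let $L$ consist of the words with no factor $aa$ and exactly one $b$. Factors of length at most $k$ do not distinguish $c^kbc^k$ from $c^kbc^kbc^k$. Subsequences of length at most $k$ do not distinguish $(ac)^kb$ from $(ac)^kaab$. The only minimal inventory is ${\downarrow}\{(2),(1,1)\}$, so local and piecewise information are both needed.

**Example 3** Over the same alphabet, let $L=\Sigma^*aa\Sigma^*b\Sigma^*$. The inventory ${\downarrow}\{(2,1)\}$ is adequate. The inventory which excludes $(2,1)$ consists of the shapes $(1,\dots,1,j)$ and the empty shape. Let $z=c^kac^kbc^k$. The words $z^kaaz\in L$ and $z^kaac^k\notin L$ agree on all patterns of these shapes with at most $k$ letters. So ${\downarrow}\{(2,1)\}$ is the only minimal inventory, and $L$ is outside LT ∨ PT. Even in this small case, certifying the list involves an inventory in which both the number and the lengths of the parts are unbounded.

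## 7 Conclusion and open questions

Generalized subsequences place local and piecewise constraints in a single family of learners. For regular languages, the choice within that family can be made by an algorithm. Every inventory defines a class with decidable membership, separation and covering, and all minimal adequate inventories can be listed.

Three questions remain. First, the proof of Theorem 1 gives no explicit bound on the size of the schemes, so the complexity of these problems is open. Second, the proof extends long parts in both directions, which is why word boundaries were made visible. The variant without boundary symbols is not settled here. Third, it is open whether Theorem 2 holds for every regular set of patterns, without the closure conditions of Definition 4.

## References

D. Albert, R. Baldinger, and J. Rhodes. 1992. Undecidability of the identity problem for finite semigroups. *Journal of Symbolic Logic*, 57.

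J. Almeida, J. C. Costa, and M. Zeitoun. 2005. Tameness of pseudovariety joins involving R. *Monatshefte für Mathematik*, 146.

J. Almeida and B. Steinberg. 2000. On the decidability of iterated semidirect products with applications to complexity. *Proceedings of the London Mathematical Society*, 80.

J. Almeida and M. Zeitoun. 1997. The pseudovariety J is hyperdecidable. *RAIRO Theoretical Informatics and Applications*, 31.

arXiv:2612.46894. Every level of the dot-depth hierarchy is decidable. Preprint.

J. Brzozowski and I. Simon. 1973. Characterizations of locally testable events. *Discrete Mathematics*, 4.

J. C. Costa and C. Nogueira. 2012. Tameness of joins involving the pseudovariety of local semilattices. *International Journal of Algebra and Computation*, 22.

W. Czerwiński, W. Martens, and T. Masopust. 2013. Efficient separability of regular languages by subsequences and suffixes. In *ICALP*.

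S. van Gool and B. Steinberg. 2019. Pro-aperiodic monoids via saturated models. *Israel Journal of Mathematics*, 234.

J. Goubault-Larrecq. 2013. *Non-Hausdorff Topology and Domain Theory*. Cambridge University Press.

K. Hashiguchi. 1982. Limitedness theorem on finite automata with distance functions. *Journal of Computer and System Sciences*, 24.

J. Heinz. 2010. String extension learning. In *ACL*.

G. Higman. 1952. Ordering by divisibility in abstract algebras. *Proceedings of the London Mathematical Society*, 2.

R. Knast. 1983. A semigroup characterization of dot-depth one languages. *RAIRO Informatique Théorique*, 17.

R. McNaughton. 1974. Algebraic decision procedures for local testability. *Mathematical Systems Theory*, 8.

T. Place, L. van Rooijen, and M. Zeitoun. 2013. Separating regular languages by piecewise testable and unambiguous languages. In *MFCS*.

T. Place, L. van Rooijen, and M. Zeitoun. 2014. On separation by locally testable and locally threshold testable languages. *Logical Methods in Computer Science*, 10.

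T. Place and M. Zeitoun. 2015. Separation and the successor relation. In *STACS*.

J. Rogers and D. Lambert. 2019. Extracting subregular constraints from regular stringsets. *Journal of Language Modelling*, 7.

I. Simon. 1975. Piecewise testable events. In *Automata Theory and Formal Languages*.

B. Steinberg. 2001. A delay theorem for pointlikes. *Semigroup Forum*, 63.

H. Straubing. 1985. Finite semigroup varieties of the form V∗D. *Journal of Pure and Applied Algebra*, 36.

R. Valk and M. Jantzen. 1985. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Informatica*, 21.

G. Zetzsche. 2018. Separability by piecewise testable languages and downward closures beyond subwords. In *LICS*.
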